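# A prophet inequality for sequential selection processes with concave rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed stock of units is allotted, without discounting, to finitely many independent identically distributed opportunities. Each opportunity pays a nondecreasing concave function of the number of units it receives. We prove that a rule with one critical number per period and randomized tie-breaking earns at least $11/16=0.6875$ of the expected reward of a prophet who sees all opportunities in advance. This holds for every horizon, every stock and every distribution with integrable rewards. We also give an example in which no rule earns $0.7262$ of the prophet's reward. Thus the Hill–Kertz constant $0.745\ldots$ for a single unit fails for concave rewards, while the general guarantee $1-1/e$ can be substantially improved. The exact constant is not determined. The main tool is an inequality for shortage functions derived from the Loomis–Whitney inequality.

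## CONTENTS

1. INTRODUCTION
2. DERIVATION OF PROPHET INEQUALITY
3. A PROCESS BELOW THE HILL–KERTZ CONSTANT
4. APPLICATIONS
   - 4.1 Target attacking problem
   - 4.2 Purchasing problem

REFERENCES

## 1. INTRODUCTION

This paper measures the cost of not knowing the future in the sequential selection process of Ikuta [10, section 4.1]. There are $N\ge1$ units and $n\ge1$ periods. In period $t$ an observation $\theta_t$ is drawn from a known distribution $F$, independently of the other periods. Allotting $r$ of the remaining units then gains $h(r,\theta_t)$. Writing $\Delta h(r,\theta)=h(r,\theta)-h(r-1,\theta)$, we assume

$$h(0,\theta)=0,\qquad \Delta h(1,\theta)\ge\dots\ge\Delta h(N,\theta)\ge0,\qquad E\,\Delta h(1,\theta)<\infty. \tag{1.1}$$

The marginal rewards within one period may be arbitrarily dependent, and one period may absorb the whole stock. There is no discounting and no terminal value.

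Let $v_i(t)$ be the maximum expected reward with $i$ units and $t$ periods remaining, and let $y_i(t)=v_i(t)-v_{i-1}(t)$. Ikuta shows that $y_i(t)$ is nonincreasing in $i$. This turns the optimality equation into his fundamental expression (FE)

$$v_i(t)=v_i(t-1)+\sum_{r=1}^{i}E\big(\Delta h(r,\theta)-y_{i-r+1}(t-1)\big)^+ . \tag{1.2}$$

The FE describes the optimal rule but does not say how good it is. We shall compare $v=v_N(n)$ with the prophet's reward

$$\hat v=E\max\Big\{\sum_{t=1}^n h(r_t,\theta_t):\ r_1+\dots+r_n\le N\Big\}. \tag{1.3}$$

Let $\Gamma$ be the infimum of $v/\hat v$ over all $n$, $N$, $F$ and $h$ satisfying (1.1) with $\hat v>0$. Theorems 1 and 2 give

$$0.6875\le\Gamma<0.7262. \tag{1.4}$$

Processes of this kind appear as the target attacking problem of Mastran and Thomas [15] and the sequential allocation model of Derman, Lieberman and Ross [4]. For $N=1$ the best constant is $\Gamma_{HK}=0.745\ldots$, by Hill and Kertz [9], Kertz [12] and Correa et al. [2]. The multi-unit inequalities of Jiang, Ma and Zhang [11] and of Kong and Murthy [13] concern opportunities that take one unit each.

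For concave rewards with unequal distributions in a fixed order, the constant is $1/2$; see Oliveira, Singh and Singla [17]. For equal distributions, Ehsani et al. [5] give $1-1/e=0.632\ldots$ in the larger class of XOS valuations, where Esfandiari and Hajiaghayi [6] show that this value cannot be improved. To our knowledge, the best earlier bounds for the present model were therefore $1-1/e\le\Gamma\le\Gamma_{HK}$.

We use three ideas from earlier work:

- Comparing with the prophet at each reward level separately follows Correa, Saona and Ziliotto [3].
- Prescribing the expected remaining stock extends the quantile rules of [2].
- The example of section 3 adapts the random-order examples with one sure offer due to [3], Bubna and Chiplunkar [1], and Giambartolomei, Mallmann-Trenn and Saona [8].

The new steps are lemmas 2 and 3, which treat requests of all sizes at once, and lemma 6, which reproduces a randomly timed sure offer within an identically distributed process. We begin with the shortage function on which the lower bound rests.

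**DEFINITION 1** For a nonnegative random variable $A$, let

$$S(A)=E(1-A)^+ .$$

This is the expected amount by which a demand $A$ falls short of a unit stock.

**LEMMA 1** Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent and nonnegative, with sum $\Xi$. Then

$$\prod_{j=1}^n S(\Xi-\xi_j)\ge S(\Xi)^{n-1}.$$

**PROOF** Put $X=(1-\Xi)^+$ and $X_j=(1-\Xi+\xi_j)^+$. If $X>0$, then

$$\prod_jX_j=X^n\prod_j(1+\xi_j/X)\ge X^n(1+\Xi/X)=X^{n-1}.$$

Hence $X\le\prod_jX_j^{1/(n-1)}$ everywhere. The Loomis–Whitney inequality for product measures [14, 7] states that

$$E\prod_jf_j^{1/(n-1)}\le\prod_j(Ef_j)^{1/(n-1)}$$

whenever each $f_j\ge0$ is a function of the independent variables other than $\xi_j$. Take $f_j=X_j$. Q.E.D.

In the next two lemmas, $q,q_1,\dots,q_n$ are independent identically distributed nonnegative variables and $Q=q_1+\dots+q_n$. Also $A=a_1+\dots+a_k$ with $0\le k<n$. The $a_j$ are nonnegative, independent of each other and of $q$, and each is stochastically no larger than $q$.

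**LEMMA 2** Let $g=S(A)$ and $g'=S(A+q)$. If $g'>0$, then

$$n\log(g/g')\ge1-\log g-S(Q)/g. \tag{1.5}$$

**PROOF** For $n=1$ the assertion is $-\log g'\ge1-g'$. Let $n\ge2$. Couple the variables so that $a_j\le q_j$ for $j\le k$, independently for different $j$. Put

$$(\xi_1,\dots,\xi_n)=(a_1,\dots,a_k,q_{k+1},0,\dots,0),$$

and define $X$ and $X_j$ as in lemma 1. Then $EX=g'$ and $\xi_j\le q_j$. Since $X=(X_j-\xi_j)^+$, we have

$$\min\{q_j-\xi_j,X\}=\min\{q_j,X_j\}-(X_j-X).$$

Therefore

$$(1-Q)^+=\Big(X-\sum_j(q_j-\xi_j)\Big)^+\ge X-\sum_j\min\{q_j,X_j\}+\sum_j(X_j-X). \tag{1.6}$$

For every $j$, the sum $\Xi-\xi_j$ is independent of $q_j$ and stochastically no smaller than $A$. Indeed, for $j\le k$ it is $A$ with $a_j$ replaced by $q_{k+1}$, and for $j>k$ it contains all of $A$. Thus

$$E\min\{q_j,X_j\}\le E\min\{q,(1-A)^+\}=g-g'.$$

Lemma 1 and the arithmetic–geometric mean inequality give $\sum_jEX_j\ge n(g')^{1-1/n}$. Taking expectations in (1.6) and dividing by $g$, we obtain

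$$\frac{S(Q)}g\ge\frac{g'}g+n\Big(\frac{(g')^{1-1/n}}g-1\Big).$$

Applying $x\ge1+\log x$ to both fractions on the right gives (1.5). Q.E.D.

The next lemma shows that this bound survives any further independent depletion of the stock.

**LEMMA 3** Suppose $g=S(A)>0$, and let $\mu=1-\log g-S(Q)/g$. For every $B\ge0$ independent of $(A,q)$,

$$S(A+B+q)\le e^{-\mu/n}S(A+B). \tag{1.7}$$

**PROOF** By conditioning, we may take $B$ constant. Both sides vanish if $B\ge1$, so let $x=1-B\in(0,1]$. Put

$$\gamma=S(A/x),\qquad\gamma'=S((A+q)/x),\qquad\omega=S(Q/x).$$

The assertion is $\gamma'\le e^{-\mu/n}\gamma$, and we may assume $\gamma'>0$. We have $\omega\le\gamma\le g$ and $\omega\le S(Q)$. The function $-\log u-\omega/u$ is nonincreasing for $u\ge\omega$. Hence lemma 2, applied to the variables divided by $x$, yields

$$n\log(\gamma/\gamma')\ge1-\log\gamma-\omega/\gamma\ge1-\log g-\omega/g\ge\mu .$$

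Q.E.D.

## 2. DERIVATION OF PROPHET INEQUALITY

We measure quantities as fractions of the initial stock. For a real number $y$, define the demand above level $y$ in period $t$ by

$$q_t(y)=N^{-1}\,\#\{r\le N:\Delta h(r,\theta_t)>y\}.$$

The prophet takes the $N$ largest marginal rewards. Consequently

$$\hat v=N\int_0^\infty z(y)\,dy,\qquad z(y)=1-S\big(q_1(y)+\dots+q_n(y)\big). \tag{2.1}$$

For any rule, let $C(y)$ be the expected fraction of the stock allotted at marginal rewards above $y$. The expected reward of the rule is $N\int_0^\infty C(y)\,dy$.

**DEFINITION 2** A *calendar rule* is specified in advance by critical numbers $c_t\ge0$ and probabilities $\pi_t$, $1\le t\le n$. In period $t$ it accepts the marginal rewards above $c_t$. If an independent coin of probability $\pi_t$ succeeds, it also accepts those equal to $c_t$. Accepted requests are filled in decreasing order of marginal reward until the stock runs out.

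**THEOREM 1** Under (1.1), for every $n$, $N$ and $F$ there is a calendar rule such that

$$C(y)\ge\tfrac{11}{16}\,z(y)\qquad\text{for all }y\ge0. \tag{2.2}$$

In particular, $v\ge\frac{11}{16}\hat v$.

**REMARK 1** The optimal rule in (1.2) has a critical number for each period and each stock level. The rule of theorem 1 has only one for each period. By (2.2), the same rule keeps its guarantee when all marginal rewards are subjected to a common continuous increasing transformation fixing zero.

The rule will make the expected remaining stock follow a schedule depending only on $n$. The next two lemmas construct this schedule. Put $\alpha=11/16$ and $L=-\log(1-\alpha)=\log(16/5)$. For $0<u\le1$ define

$$\varphi(u)=\frac3{10}+\frac u6-\frac{37}{60}\log u,\qquad \ell(u)=u\varphi(u),$$

with $\ell(0)=0$. Define also

$$\eta(H)=\frac1{\varphi\big((1-e^{-H})/\alpha\big)}\qquad(0<H\le L),$$

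with $\eta(0)=0$ and $\eta(H)=\eta(L)$ for $H>L$.

**LEMMA 4** We have

(a) $\eta$ is continuous and nondecreasing, and $(1-e^{-H})/\eta(H)$ is increasing on $(0,L]$;

(b) $\displaystyle\int_0^L\frac{1-e^{-H}}{\eta(H)}\,dH\le1-\alpha$;

(c) for $0<H\le L$ and $G=e^{-H}$,

$$1-G+\eta(H)\int_H^L\frac{e^{-s}}{\eta(s)}\,ds\ \ge\ \alpha\big[1-G(1+H-\eta(H))\big]. \tag{2.3}$$

**PROOF** (a) The function $\varphi$ is positive and decreasing, and tends to infinity at zero. Moreover,

$$\ell''(u)=\frac13-\frac{37}{60u}<0,\qquad\ell'(1)=\frac1{60}>0,$$

so $\ell$ is concave and increasing. With $u=(1-e^{-H})/\alpha$, the quotient in (a) equals $\alpha\ell(u)$.

(b) After the substitution $\sigma=1-e^{-H}$, the integral becomes

$$\int_0^\alpha\frac{\sigma\varphi(\sigma/\alpha)}{1-\sigma}\,d\sigma
=\frac3{10}(L-\alpha)+\frac{L-\alpha-\alpha^2/2}{6\alpha}+\frac{37}{60}\sum_{j\ge2}\frac{\alpha^j}{j^2}.$$

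Here $L-\alpha<0.47566$ and $(L-\alpha-\alpha^2/2)/\alpha<0.34811$. The terms with $2\le j\le10$ sum to less than $0.18024$. The remaining terms sum to at most $\alpha^{11}/(121(1-\alpha))<0.00043$. The integral is therefore less than $0.3122<5/16$.

(c) Let $u=(1-G)/\alpha$ and

$$\kappa(u)=\frac{1-G+G\log G}{u^2}=\sum_{j\ge2}\frac{\alpha^ju^{j-2}}{j(j-1)}.$$

The integral in (2.3) equals $\alpha\int_u^1\varphi$. Direct integration gives

$$\int_0^u\varphi=\ell(u)+\frac{37}{60}u-\frac{u^2}{12},\qquad\int_0^1\varphi=1.$$

It follows that the left side of (2.3) minus the right side equals

$$\alpha u\,\eta(H)\Big[\frac{17}{240}+\frac u{12}-\kappa(u)\ell(u)\Big].$$

Thus we must show that $\kappa\ell\le17/240+u/12$ on $[0,1]$.

The concave function $\ell$ lies below its tangents at $2/5$, $2/3$ and $4/5$. Rounding their coefficients upward gives the three lines $T$ in Table I. Since $\kappa$ is positive, increasing and convex, each product $\kappa T$ is convex. It therefore suffices to check the ends of each interval. The table does this using

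$$\kappa(0)<0.2364,\quad\kappa(\tfrac12)<0.2694,\quad\kappa(\tfrac34)<0.2925,\quad\kappa(1)<0.3241 .$$

**Table I**

| interval | $T(u)$ | $\kappa T$ at the ends, at most | $17/240+u/12$ at the ends, at least |
|---|---|---|---|
| $[0,1/2]$ | $0.22+0.382u$ | $0.0521,\ 0.1108$ | $0.0708,\ 0.1125$ |
| $[1/2,3/4]$ | $0.3371+0.1556u$ | $0.1118,\ 0.1328$ | $0.1125,\ 0.1333$ |
| $[3/4,1]$ | $0.3867+0.0877u$ | $0.1324,\ 0.1538$ | $0.1333,\ 0.1541$ |

Q.E.D.

Passing to a finite number of periods causes no loss.

**LEMMA 5** For each $n$ there are numbers $0<\lambda_1\le\dots\le\lambda_n$ with the following properties, where $H_k=(\lambda_1+\dots+\lambda_k)/n$ and $G_k=e^{-H_k}$:

(a) $G_n=1-\alpha$;

(b) $G_0+\dots+G_{n-1}\ge\alpha n$;

(c) for $1\le k<n$ and $\lambda_k\le\lambda\le\lambda_{k+1}$,

$$R_k(\lambda):=1-G_k+(1-e^{-\lambda/n})\sum_{j=k}^{n-1}G_j-\alpha\big[1-G_k(1+H_k-\lambda)\big]\ge0 .$$

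**PROOF** (a) Given $\rho\ge0$, start with $H_0=0$ and put $\lambda_{k+1}=\max\{\rho,\eta(H_k)\}$. Then $H_n$ is continuous in $\rho$. It vanishes at $\rho=0$ and is at least $L$ at $\rho=L$. Choose $\rho>0$ with $H_n=L$. The resulting sequence is nondecreasing, with $\lambda_1=\rho$.

(b) Since $1/n=(H_{k+1}-H_k)/\lambda_{k+1}$ and $\lambda_{k+1}\ge\eta(H_k)$, lemma 4(a) gives

$$\frac{1-G_k}n\le\int_{H_k}^{H_{k+1}}\frac{1-e^{-H}}{\eta(H)}\,dH .$$

For $k=0$ the left side is zero. Sum over $0\le k<n$ and use lemma 4(b).

(c) The function $R_k$ is concave, so only the two endpoints need checking. Write $\delta_k=1-e^{-\lambda_k/n}$. The assertion follows by induction from three statements.

*St. 1: $R_1(\lambda_1)\ge0$.* The terms preceding the bracket sum to $\delta_1\sum_{j=0}^{n-1}G_j$, which is at least $\alpha n\delta_1$ by (b). The bracket equals

$$\delta_1+(n-1)(\lambda_1/n)e^{-\lambda_1/n}\le n\delta_1 .$$

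*St. 2: If $R_k(\lambda_k)\ge0$, then $R_k(\lambda_{k+1})\ge0$.* We may assume $\lambda_{k+1}>\lambda_k\ge\rho$. Then $\lambda_{j+1}=\eta(H_j)$ for all $j\ge k$. Since $\eta$ is nondecreasing and $(1-e^{-\lambda/n})/\lambda$ is decreasing,

$$\int_{H_j}^{H_{j+1}}\frac{e^{-s}}{\eta(s)}\,ds\le G_j\frac{\delta_{j+1}}{\lambda_{j+1}}\le G_j\frac{\delta_{k+1}}{\lambda_{k+1}}\qquad(k\le j<n).$$

Sum over $j$ and apply (2.3) at $H=H_k$.

*St. 3: $R_{k+1}(\lambda_{k+1})\ge R_k(\lambda_{k+1})$ for $k+1<n$.* The terms preceding the brackets agree, because $G_k-G_{k+1}=\delta_{k+1}G_k$. The function $e^{-H}(1+H-\lambda)$ increases in $H$ for $H\le\lambda$, and $H_k\le H_{k+1}\le\lambda_{k+1}$. This gives the required comparison of the brackets. Q.E.D.

**PROOF of THEOREM 1** For a calendar rule, let $b_t$ be the number of requests accepted in period $t$, divided by $N$, before the stock limit is imposed. The variables $b_t$ are independent. The fraction of stock remaining after period $t$ is

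$$Y_t=(1-b_1-\dots-b_t)^+ .$$

We first choose the rule so that $EY_t=G_t$ for all $t$, with $G_t$ from lemma 5. Suppose this has been done through period $t-1$. The function

$$f(c)=E\min\{Y_{t-1},q_t(c)\}$$

is nonincreasing and right continuous. It equals $G_{t-1}$ for $c<0$ and tends to zero as $c\to\infty$. Hence some $c_t\ge0$ satisfies

$$f(c_t)\le G_{t-1}-G_t\le f(c_t-).$$

The outer terms are the expected allotments when ties are rejected and accepted, respectively. A suitable $\pi_t$ therefore gives $EY_t=G_t$.

Now fix $y\ge0$, and write $q_t=q_t(y)$ and $z=z(y)$. Then

$$C(y)=\sum_{t=1}^nC_t,\qquad C_t=E\min\{Y_{t-1},b_t,q_t\}.$$

Call period $t$ *high* if $c_t>y$, and *low* otherwise. As before, let $\delta_t=1-e^{-\lambda_t/n}$.

- In a high period $b_t\le q_t$, so $C_t=\delta_tG_{t-1}$.
- In a low period $b_t\ge q_t$, so $C_t=E\min\{Y_{t-1},q_t\}\le\delta_tG_{t-1}$.

If all periods are high, then $C(y)=1-G_n=\alpha\ge\alpha z$.

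Otherwise let $m+1$ be the first low period. Let $\delta$ be the minimum of $C_t/G_{t-1}$ over the low periods, attained at $t=s\ge m+1$. Define $\lambda$ by $\delta=1-e^{-\lambda/n}$. Then $0\le\lambda\le\lambda_{m+1}$ and

$$C(y)\ge\sum_{t=1}^nG_{t-1}\min\{\delta,\delta_t\}. \tag{2.4}$$

*Case of $\lambda\le\lambda_1$.* The variables $Y_{s-1}$ and $q_s$ are independent and lie in $[0,1]$, so their minimum is at least their product. Thus $\delta\ge Eq_s\ge z/n$. By (2.4) and lemma 5(b),

$$C(y)\ge\alpha n\delta\ge\alpha z .$$

*Case of $\lambda>\lambda_1$.* There is a $k$ with $1\le k\le m$ and $\lambda_k<\lambda\le\lambda_{k+1}$. The first $k$ periods are high, so lemma 3 applies with

$$A=b_1+\dots+b_k,\qquad B=b_{k+1}+\dots+b_{s-1},\qquad q=q_s .$$

Here $S(A)=G_k$ and $S(Q)=1-z$, while $S(A+B+q)/S(A+B)=1-\delta=e^{-\lambda/n}$. Therefore (1.7) gives $\lambda\ge1+H_k-(1-z)/G_k$, that is,

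$$z\le1-G_k(1+H_k-\lambda).$$

Combining this with (2.4) and lemma 5(c), we obtain

$$C(y)\ge1-G_k+\delta\sum_{j=k}^{n-1}G_j\ge\alpha\big[1-G_k(1+H_k-\lambda)\big]\ge\alpha z .$$

This proves (2.2). Integration over $y$ and (2.1) give $v\ge\alpha\hat v$. Q.E.D.

**COROLLARY 1** Let one divisible unit be allotted over $n$ independent identically distributed periods. Suppose $h(\cdot,\theta)$ is continuous, concave and nondecreasing on $[0,1]$, with $h(0,\theta)=0$ and $Eh(1,\theta)<\infty$. Then the supremum of expected rewards over sequential rules is at least $11/16$ of the prophet's reward.

**PROOF** Restrict allotments to multiples of $1/N$ and apply theorem 1. Rounding the prophet's allotments downward and using dominated convergence shows that his restricted reward tends to his unrestricted reward as $N\to\infty$. Q.E.D.

## 3. A PROCESS BELOW THE HILL–KERTZ CONSTANT

One might expect a stock that can be split to be no harder to manage than a single unit. This section shows that the expectation is false. Small requests that recur every period can be collected only by starting early, and this uses up stock needed for rare large requests.

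**THEOREM 2** For every sufficiently large $n$ there is a process satisfying (1.1), with $N=n$ and three possible observations, such that $v<0.7262\,\hat v$.

Let $d>0$ be a constant. Let the observation be a nonnegative integrable variable $Z$, and take

$$\Delta h(1,Z)=\max\{d,Z\},\qquad\Delta h(r,Z)=Z\quad(r\ge2). \tag{3.1}$$

Thus one unit can always be sold for $d$, and any number can be sold for $Z$ each. Put $\Phi(x)=E\max\{x,Z\}$, and denote its $k$-th iterate by $\Phi^k$.

**LEMMA 6** For the rewards (3.1),

$$y_j(t)=\begin{cases}\max\{\Phi^{t-j+1}(d),\Phi^t(0)\},&j\le t,\\ \Phi^t(0),&j>t.\end{cases} \tag{3.2}$$

In particular, if $N=n$, then

$$\frac vn=\frac1n\sum_{k=1}^n\max\{\Phi^k(d),\Phi^n(0)\}. \tag{3.3}$$

**PROOF** The formula holds for $t=0$. Assume it for $t-1$, and write $y_j'=y_j(t-1)$. Since $\Phi$ is nondecreasing and $\Phi(x)\ge x$, the sequence $y_j'$ is nonincreasing. Hence the FE (1.2) applies and gives

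$$v_i(t)=\sum_{j<i}\Phi(y_j')+\Phi(\max\{y_i',d\}).$$

For $j<t$ we have $y_j'\ge d$, and $\Phi(y_j')$ is the value asserted in (3.2). This settles $i<t$. For $i\ge t$ we have $y_t'=\dots=y_i'=\Phi^{t-1}(0)$. The terms with indices $t,\dots,i$ therefore sum to

$$\max\{\Phi(d),\Phi^t(0)\}+(i-t)\Phi^t(0),$$

as (3.2) requires. Q.E.D.

**PROOF of THEOREM 2** Put

$$w=3(e^{3/8}-1),\qquad d=3(e^{3/8}-e^{1/6}),$$

so that $0<d<w$. Let $Z=n$ with probability $n^{-2}$, $Z=w$ with probability $1/(3n)$, and $Z=0$ otherwise.

The prophet may sell one unit in each period, or all units in the best period. Hence $\hat v/n\ge E\max\{d,Z_1,\dots,Z_n\}$, and

$$\liminf_{n\to\infty}\frac{\hat v}n\ge1+w-e^{-1/3}(w-d)=3e^{3/8}-3e^{-1/6}+3e^{-1/3}-2>1.9751 . \tag{3.4}$$

For $0\le x\le n$,

$$\Phi(x)=x+\frac1n\Big(1+\frac{(w-x)^+}3\Big)-\frac x{n^2}.$$

The first $n$ iterates from $0$ or $d$ stay below $3$. Up to an error $O(n^{-2})$ per step, they are therefore Euler approximations to the Lipschitz equation $M'=1+(w-M)^+/3$. Its solution with $M(0)=0$ is

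$$M(s)=\begin{cases}3(e^{3/8}-e^{3/8-s/3}),&s\le9/8,\\ w+s-9/8,&s\ge9/8,\end{cases}$$

and $M(5/8)=d$. Uniformly for $k\le n$ we thus have

$$\Phi^k(0)=M(k/n)+O(1/n),\qquad\Phi^k(d)=M(5/8+k/n)+O(1/n).$$

From (3.3),

$$\lim_{n\to\infty}\frac vn=\frac38M(1)+\int_1^{13/8}M(s)\,ds=3e^{3/8}-\frac{81}8e^{1/24}+\frac{61}8<1.4342 . \tag{3.5}$$

Since $1.4342/1.9751<0.7262$, the theorem follows. Q.E.D.

**REMARK 2** The right side of (3.3) is the value of a single-unit problem in which a sure offer $d$ is added in a uniformly random period, announced in advance. This is essentially the setting in which Bubna and Chiplunkar [1] obtained their bound $0.7254$. For a single unit with an unannounced random order, Singhal [18] has determined the sharp constant $0.72263\ldots$. We know of no reduction that transfers his lower bound to concave rewards. The exact value of $\Gamma$ within (1.4) remains open.

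**REMARK 3** Theorem 2 also holds for product rewards $h(r,\theta)=a^r\theta$, the linear model A of [10], where $r$ is an index. Take $a^0=0$ and $a^r=\sqrt n+r-1$ for $r\ge1$. Put $\theta=Z$ if $Z>0$, and $\theta=d/\sqrt n$ otherwise. No marginal reward decreases. The reward of any allotment increases by at most $\sqrt n\,(d+\sum_tZ_t)$, whose expectation is $O(\sqrt n)$. Hence (3.4) and (3.5) remain valid.

## 4. APPLICATIONS

### 4.1 Target attacking problem

In model 1 of [10], which extends [15], $h(r,\theta)$ is the value of firing $r$ torpedoes at a target. An example is $(1-(1-p(\theta))^r)\theta$, where $p(\theta)$ is the single shot hit probability. In model 2, $\theta$ describes a fleet of $m$ ships, and we set $\Delta h(r,\theta)=0$ for $r>m$.

Both models satisfy (1.1) when the values are integrable. By theorem 1, complete advance knowledge of the observations $\theta_1,\dots,\theta_n$ multiplies the optimal expected value by at most $16/11$. This holds whatever the length of the mission, the number of torpedoes, or the dependence among ships in a fleet.

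### 4.2 Purchasing problem

Consider the following undiscounted version of the problem of Morris [16] and Ikuta [10]. We need $N$ units within $n$ days. Buying $r$ units on day $t$ costs $k(r,\theta_t)$, which is nondecreasing in $r$ with $k(0,\theta)=0$. The $\theta_t$ are independent and identically distributed. Any units still missing at the end are bought at a fixed price $K$ each. The *saving* is $KN$ minus the total cost.

Ikuta distinguishes quantity discounts, which lead to a single procurement, from quantity premiums, which lead to several. The two cases also have different prophet constants.

**COROLLARY 2** Consider the largest fraction of the prophet's expected saving that can be guaranteed for all $n$, $N$, $K$ and cost distributions.

(a) Under quantity discounts ($k$ concave in $r$), it is $\Gamma_{HK}=0.745\ldots$.

(b) Under quantity premiums ($k$ convex in $r$), it is at least $11/16$ and less than $0.7262$.

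**PROOF** (a) The daily saving $Kr-k(r,\theta)$ is convex and vanishes at zero. Hence the prophet buys everything on one day or waits until the end, and he saves $\max_t(KN-k(N,\theta_t))^+$. For independent identically distributed nonnegative variables, some stopping rule earns at least $\Gamma_{HK}$ times the expected maximum, and no larger constant is valid [9, 12, 2]. This proves the guarantee. Sharpness follows with $N=1$, since every bounded nonnegative distribution of savings arises for a suitable $K$, and truncation reduces to bounded distributions.

(b) The marginal rewards $(K-\Delta k(r,\theta))^+$ satisfy (1.1). Apply theorem 1, deferring to the end any unit allotted at marginal reward zero. For the upper bound, take the process of theorem 2 with $K=n$ and $k(r,Z)=nr-h(r,Z)$. Q.E.D.
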